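# How Much Can One Transformer Layer Learn from Unlabeled Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2025) showed that one layer of linear attention ignores the unlabeled examples in a prompt drawn from a binary Gaussian mixture, while deeper models exploit them. We ask what a *complete* transformer layer can do, with softmax, any number of heads, and arbitrary networks before and after attention. For $m$ labeled and $n$ unlabeled examples in dimension $d$, at polynomial precision, we show that: (1) For every width from $2d$ up to nearly $m^2$, the optimal layer has the error of a single step of linear pseudo-labeling. Each unlabeled example is then worth exactly $m/((1+\sigma^2)m+\sigma^4d)$ labels, where $\sigma$ is the noise level. (2) When $1\ll m\ll d\ll n$, the optimal error passes from chance to the Bayes error at width $d/m$, $d^3/(mn)$ or $d^4/n^2$, depending on the regime and up to one logarithm. For $m\gg\sqrt d$ this threshold jumps from $d$ to $m^2$ as $n$ falls below $d^2/m$. As a consequence, two linear attention layers of width $d+1$ can reach the Bayes error on prompts where every one-layer transformer of width $d^{1.99}$ is at chance.

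## 1 Introduction

Long context windows hold more examples than one can usually afford to label. Li et al. (2025) proposed a tractable model of this situation, in which the demonstrations come from a binary Gaussian mixture model (GMM) and some of their labels are hidden. They proved that an optimally trained layer of linear attention returns the supervised plug-in classifier. They also showed that further layers multiply this classifier by polynomials in the sample covariance, and they concluded that depth is crucial for semi-supervised in-context learning (ICL).

Their one-layer model has no softmax and no multilayer perceptron (MLP). Once these are restored, attention can average any features of the tokens, and the MLP can run any algorithm on the averages. A very wide layer can even pass the whole prompt to its MLP. The role of depth therefore depends on width, which leads to the question:

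> ***Q:** How many labels is an unlabeled example worth to one transformer layer of a given width?*

We answer it by optimizing over all embeddings, attention patterns and readouts. Our contributions are:

⋄ **The optimal one-layer transformer (§3):** Over a polynomially large range of widths, we find the exact limiting error. It is attained by the simplest semi-supervised plug-in estimator of Li et al., with the covariance computed from unlabeled tokens only and with an explicit mixing weight. When $m$ and $n$ are proportional to $d$, the range extends to width nearly $d^2$.

⋄ **Width thresholds (§4.1):** When labels alone are useless, we determine up to one logarithm the width at which a layer starts to learn. There are three regimes, and two of them can be separated by a jump.

⋄ **Depth versus width (§4.2):** Replacing the second layer of linear attention by softmax and MLPs can require nearly squaring the width.

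### 1.1 Related Work

**Theory of In-Context Learning.** The optimal single layer is known for linear attention (Ahn et al., 2023; Mahankali et al., 2024), also when a linear MLP is added (Zhang et al., 2024). Depth separations against one linear attention layer appear in Li et al. (2025), Cole et al. (2025) and Barnfield et al. (2026). On the semi-supervised side, Liu and Yang (2026) construct a multilayer transformer that runs expectation-maximization (EM) through chain of thought, and Lutz et al. (2026) extract a mean-shift recursion from trained softmax models. These results do not bound the error of a layer with general nonlinearities. Lelarge and Miolane (2019) computed the Bayes error of this GMM in the proportional regime, with no architectural constraint.

**Communication Lower Bounds.** The observation that an attention layer yields a short communication protocol is due to Sanford et al. (2023) and Peng et al. (2024), who apply it to combinatorial tasks. Strong data processing is a standard tool in distributed estimation (Garg et al., 2014; Braverman et al., 2016). Related bounds concern correlation detection (Dagan and Shamir, 2018), tensor PCA (Dudeja and Hsu, 2024), covariance estimation (Rahmani et al., 2025), and mergeable summaries for PCA on adversarial data (Price and Xun, 2024). Our threshold $d/m$ is the analogue of the cost of two-party correlation testing in Hadar et al. (2019).

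Our main task differs from these. We must bound the information about one query label, with the sharp constant, when every message may depend on the query. Two tools come from the analysis of spin systems: bounding the covariance of all exponential tilts (Chen and Eldan, 2022), and the auxiliary field of Bauerschmidt and Bodineau (2019).

## 2 Problem Setup and Preliminaries

Let $Q$ be the standard normal tail. The noise level $\sigma>0$ is fixed, and constants $c,C$ depend only on $\sigma$. Limits are taken as $d\to\infty$, and $a\ll a'$ means $a/a'\to0$. For matrices, $\|\cdot\|$ is the operator norm.

### 2.1 Semi-supervised Data Model

The task mean $\mu$ is uniform on the unit sphere of $\mathbb R^d$. Given $\mu$, the demonstrations and the query are

$$x_i=s_i\mu+\sigma\xi_i\quad(i\le m+n),\qquad x=y\mu+\sigma\xi,$$

with independent uniform signs $s_i,y$ and independent standard Gaussian vectors $\xi_i,\xi$. Token $i$ is $z_i=(x_i,y_i)$, where $y_i=s_i$ for $i\le m$ and $y_i=0$ otherwise. This is the model of Li et al. conditioned on the set of revealed labels. Our $n$ counts only unlabeled tokens. A classifier that knows $\mu$ has the Bayes error $Q(1/\sigma)$.

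### 2.2 In-context Learning with One Transformer Layer

**Model Architecture.** A *one-layer transformer of width $D$ and precision $B\ge2$* computes

$$o_h=\frac{\sum_i e^{\mathsf a_h(x,z_i,i)}\,\mathsf v_h(x,z_i,i)}{\sum_i e^{\mathsf a_h(x,z_i,i)}}\quad(h\le D),\qquad \hat y=F(x,\;o+g/B),\tag{1}$$

where $g\sim\mathcal N(0,I_D)$. The scores $\mathsf a_h$ and values $\mathsf v_h$ are arbitrary measurable functions into $[-B,B]$. The readout $F$ is an arbitrary measurable function into $\{\pm1\}$.

Thus $D$ is the number of heads times the value dimension. Token embeddings, positional encodings, key dimensions and MLP sizes are unrestricted. Linear attention, clipped at level $B$, is the case $\mathsf a_h=0$ with the score absorbed into the value.

The noise $g/B$ models finite precision. Some such restriction is needed, since one exact real sum can encode a whole discretized prompt (Zaheer et al., 2017).

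**Optimal Error.** Let $\mathcal E^\star$ be the infimum of $\mathbb P(\hat y\ne y)$ over all models (1). Our lower bounds depend on the architecture only through

$$b:=D\log(BDd).$$

## 3 The Optimal One-layer Transformer

**Linear Pseudo-labeling.** Define the supervised plug-in estimator and the debiased covariance of the unlabeled tokens,

$$\hat\mu_s=\frac1m\sum_{i\le m}y_ix_i,\qquad \hat C=\frac1n\sum_{i>m}x_ix_i^\top-\sigma^2I.$$

Up to debiasing, $\hat C\hat\mu_s$ is the plug-in estimator with pseudo-labels $x_i^\top\hat\mu_s$. Set

$$\gamma=\frac{m}{(1+\sigma^2)m+\sigma^4d},\qquad m_{\rm eff}=m+\gamma n,\qquad \hat\mu=\frac{m\,\hat\mu_s+\gamma n\,\hat C\hat\mu_s}{m_{\rm eff}}.\tag{2}$$

This is the estimator SSPI-1 of Li et al. with mixing weight $m/m_{\rm eff}$, except that labeled tokens are left out of the covariance. A layer of width $2d$ evaluates $x^\top\hat\mu$ by collecting $\hat\mu_s$ and $\hat Cx$. The next theorem shows that much wider layers do no better.

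**Theorem 1.** *Suppose that $m=O(d)$, $d=O(n)$, $B\ge n^5$, $D\ge2d$ and $b\ll m^2$. Then*

$$\mathcal E^\star=Q\left(\frac1\sigma\sqrt{\frac{m_{\rm eff}}{m_{\rm eff}+\sigma^2d}}\right)+o(1),\tag{3}$$

*and the classifier $\operatorname{sgn}(x^\top\hat\mu)$ attains this error.*

The proof is in Appendices A.4 and B.1. The right side of (3) is the limiting error of the supervised plug-in classifier with $m_{\rm eff}$ labels. In words:

> *In this range of widths, one transformer layer turns each unlabeled example into exactly $\gamma$ labels.*

Two cases are of particular interest.

1. If $m\asymp n\asymp d$ and $B$ is polynomial, the theorem covers all widths $2d\le D\ll d^2/\log d$. A true EM step would use $\tanh$ pseudo-labels, which are more informative than linear ones. No choice of softmax scores and MLPs recovers this gain.
2. If $\sqrt{d\log d}\ll m\ll d$ and $n\asymp d^2/m$, the labels alone give chance performance, and (3) lies strictly between $Q(1/\sigma)$ and $1/2$. Width $D\gg m^2$ attains $Q(1/\sigma)$ by Appendix B.2. The range of widths in Theorem 1 is therefore sharp up to the logarithm.

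For the lower bound, we cut the unlabeled tokens into blocks too small to reveal $\mu$ individually. Attention extracts a short message from each block, and such a message carries only $O(b/d)$ nats about the part of $\mu$ orthogonal to the query. We then reflect each block along the query direction by an independent coin, and bound the divergence between the original and the reflected observations. The statistic underlying (2) already accounts for all of this divergence, so it is asymptotically sufficient.

## 4 Width Thresholds and the Benefit of a Second Layer

### 4.1 How Wide Must One Layer Be?

We first give a non-asymptotic bound that holds at every width.

**Theorem 2.** *For all $n\ge d\ge C$, $m\ge1$, $D\ge1$ and $B\ge2$,*

$$\Big(\tfrac12-\mathcal E^\star\Big)^2\le C\min\left\{\frac md\Big(1+b\min\Big\{1,\frac n{d^2}\Big\}\Big),\ \ \frac{mn}{d^2}+\frac{n^2b}{d^4}\right\}.$$

The proof is in Appendix A.3. Both terms lead to tight thresholds.

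**Theorem 3.** *Suppose that $1\ll m\ll d\ll n$ and $B\ge n^5$. Define $D^\star$ by the table.*

| Unlabeled examples | $D^\star$ |
|---|---|
| $n\ge d^2$ | $d/m$ |
| $\min\{md,\,d^2/m\}\ll n\le d^2$ | $d^3/(mn)$ |
| $n\ll\min\{md,\,d^2/m\}$ | $d^4/n^2$ |

*If $D\log(BDd)\ll D^\star$, then $\mathcal E^\star\to1/2$. If $D\gg D^\star$, then $\mathcal E^\star\to Q(1/\sigma)$.*

The proof is in Appendix B.2. Suppose $m\gg\sqrt d$. As $n$ decreases to $d^2/m$, the threshold grows to $d$, and it then jumps to $m^2$. Above this sample size, one pseudo-labeling step on a subset of the coordinates suffices. Below it, the matching construction stores a submatrix of $\hat C$ large enough to run PCA. Theorem 1 gives the exact error across the jump.

### 4.2 Two Linear Layers versus One Transformer Layer

Let $X$ hold all $m+n$ feature vectors and let $\mathbf y$ hold the observed labels. Li et al. (2025, proof of Lemma 1) show that two linear attention layers of width $d+1$ can output

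$$a_0\,x^\top(I+a_1X^\top X)^2(I+a_2X^\top X)X^\top\mathbf y$$

for any scalars $a_0,a_1,a_2$. An elementary choice of these scalars is enough for a separation.

**Proposition 1.** *Let $a_0=-1$ and $a_1=a_2=-1/((m+n)\sigma^2)$. If $1\ll m\le d$ and $mn^3\gg d^4$, then the error of this two-layer model tends to $Q(1/\sigma)$.*

The proof is in Appendix B.3. Combining it with the last row of Theorem 3 gives the following.

**Corollary 1.** *Fix $\eta\in(0,1)$ and let $m\asymp d^{1-\eta}$, $n\asymp d^{1+\eta/2}$. Two linear attention layers of width $d+1$ attain the Bayes error in the limit. Every one-layer transformer of polynomial precision and width $o(d^{2-\eta}/\log d)$ has error tending to $1/2$.*

## 5 Discussion and Limitations

A complete transformer layer does benefit from unlabeled data. Under the conditions of Theorem 1, the benefit equals that of one multiplication by the sample covariance. The advantage of depth found by Li et al. thus survives softmax and MLPs, as an advantage in sample complexity.

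Our thresholds leave a logarithmic gap, and we do not determine the error inside it. The lower bounds hold for any training procedure. The upper bounds are constructions in the class (1), and we neither bound their MLP sizes nor show that training finds them. The proofs use isotropic noise of a fixed level. They do not extend to two softmax layers, where blocks of tokens exchange information before the query reads them.

## A Analysis of One-layer Transformers

We use the following standard facts.

**(F1) Poincaré inequalities** (Bakry et al., 2014). A density $e^{-V}$ on a convex set with $\nabla^2V\succeq KI$ satisfies $\operatorname{Var}f\le K^{-1}\mathbb E\|\nabla f\|^2$. So does the uniform law on a sphere of radius at most $1$ in $\mathbb R^k$, with $K=k-1$. The first $k$ coordinates of a uniform unit vector in $\mathbb R^q$ have density proportional to $(1-\|\omega\|^2)^{(q-k-2)/2}$, for which $K=q-k-2$.

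**(F2) I-MMSE** (Guo et al., 2005). Let $\theta$ be bounded and let $U_t$ be $t\theta$ plus an independent standard Brownian motion. Then
$$I(\theta;U_t)=\tfrac12\int_0^t\mathbb E\|\theta-\mathbb E[\theta|U_r]\|^2dr\le\tfrac t2\,\mathbb E\|\theta\|^2.$$

**(F3) Transport** (Talagrand, 1996; Otto and Villani, 2000). Let $\pi$ be standard Gaussian with $K=1$, or Haar measure on $SO(q)$ with $K=(q-2)/4$, its Ricci curvature (Meckes, 2019). Every law $\pi'$ has a coupling with $\pi$ whose mean squared Frobenius distance is at most $(2/K)\,\mathrm{KL}(\pi'\|\pi)$.

**(F4) Random matrices** (Vershynin, 2012). For $\ell\le q$, the singular values of a standard Gaussian $\ell\times q$ matrix lie in $\sqrt q\pm2\sqrt\ell$ with probability at least $1-2e^{-\ell/2}$. The second-moment matrix of $n\ge p$ i.i.d. $C$-subgaussian vectors in $\mathbb R^p$ is within $O_P(\sqrt{p/n})$ of its mean.

### A.1 Reduction to a Sign Test

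Call a message *short* if it takes at most $e^{Cb}$ values.

**Lemma 1.** *Partition the unlabeled tokens into blocks. For each model (1) there are short messages, one per block and each a function of $x$ and its block, with the following property. A randomized classifier that sees only $x$, $\hat\mu_s$ and the messages matches the error of the model within $1/d$.*

**Proof.** For each $h$, a block reports the logarithm of its average of $e^{\mathsf a_h}$ and its softmax average of $\mathsf v_h$. Both lie in $[-B,B]$. Round them to multiples of $\eta=1/(B^2Dd)$, which gives a short message.

Treat the labeled tokens as one more block. Then $o_h$ is a softmax average of the block averages. The derivative of such an average under a change of logits is a covariance, so rounding moves $o_h$ by at most $B\eta+\eta$. It therefore moves the law of $o+g/B$ by at most $B^2\sqrt D\,\eta\le1/d$ in total variation. Finally, $\hat\mu_s$ is a sufficient statistic for the labeled tokens, so the classifier can resample them. ∎

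Choose coordinates in which $x$ points along the first axis, and put $q=d-1$. Write $\mu=(\epsilon\tau,\nu)$ with $\epsilon=\pm1$, $\tau\ge0$ and $\nu\in\mathbb R^q$. Given $x$, the density of $(\mu,y)$ relative to the prior is proportional to $\exp(y\epsilon\tau\|x\|/\sigma^2)$. Hence, given $(x,\tau)$, the variables $\epsilon$, $\nu$ and $y\epsilon$ are independent. The sign $\epsilon$ is uniform, $\nu$ is uniform on the sphere of radius $\sqrt{1-\tau^2}$, and $y\epsilon$ has mean $\tanh(\tau\|x\|/\sigma^2)$.

Let $P_\pm$ be the law of $\hat\mu_s$ and the messages given $(x,\tau)$ and $\epsilon=\pm1$. Lemma 1 gives

$$\mathbb P(\hat y\ne y)\ge\tfrac12-\tfrac12\,\mathbb E\big[\tanh(\tau\|x\|/\sigma^2)\,\mathrm{TV}(P_+,P_-)\big]-\tfrac1d.\tag{4}$$

Here $\tau\|x\|=|A|$ with $A=y\mu^\top x\sim\mathcal N(1,\sigma^2)$, and $\|x\|^2-A^2$ is an independent $\sigma^2\chi^2_q$ variable. In particular $\mathbb E(d\tau^2)^2\le C$.

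From now on we fix $(x,\tau)$. Write $\hat\mu_s=(v_0,v)$, where $v_0\sim\mathcal N(\epsilon\tau,\sigma^2/m)$ and $v\sim\mathcal N(\nu,\sigma^2I/m)$. A block of $\ell$ unlabeled tokens has feature matrix $(\epsilon u,Y)$, where

$$u=\tau s+\sigma\xi_0\in\mathbb R^\ell,\qquad Y=s\nu^\top+\sigma\Xi\in\mathbb R^{\ell\times q}.$$

The vector $s$ is uniform on $\{\pm1\}^\ell$, and $\xi_0,\Xi$ are standard Gaussian. Call the block *small* if $\sqrt d\le\ell\le c_0d$, for a sufficiently small constant $c_0$.

### A.2 Supporting Lemmas

Call the law of $\theta$ *$\kappa$-stable* if it lives on a centered sphere and each of its tilts by $e^{\langle h,\theta\rangle}$ has covariance at most $\kappa I$. Its log-Laplace transform then has Hessian at most $\kappa I$. Hence the tilts by $h$ and $h'$ have means within $\kappa\|h-h'\|$, and divergence at most $\kappa\|h-h'\|^2/2$.

**Lemma 2.** *Let $\theta$ be $\kappa$-stable, and let $U_t$ be as in (F2), with noise independent of $(\theta,W)$. Then $I(W;U_t)\le\kappa t\,I(W;\theta)$.*

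**Proof.** Apply (F2) with and without conditioning on $W$ and subtract:

$$I(W;U_t)=\tfrac12\int_0^t\mathbb E\big\|\mathbb E[\theta|U_r,W]-\mathbb E[\theta|U_r]\big\|^2dr.$$

Since $\|\theta\|$ is constant, the law of $\theta$ given $U_r$ is a tilt. It is therefore subgaussian with variance proxy $\kappa$. By the Donsker–Varadhan inequality, the integrand is at most $2\kappa I(\theta;W|U_r)\le2\kappa I(\theta;W)$. ∎

For a small block, let $\mathcal G$ be the event that all singular values of $Y$ lie in $\sigma\sqrt q\pm(2\sigma+1)\sqrt\ell$. By (F4), $\mathbb P(\mathcal G^c)\le2e^{-\ell/2}$.

**Lemma 3.** *(i) The uniform law on a centered sphere of radius at most $1$ in $\mathbb R^q$ is $1/(q-4)$-stable. (ii) On $\mathcal G$, the law of $s$ given $Y$ is $\kappa_\ell$-stable, where $\kappa_\ell=1+C\sqrt{\ell/d}\le2$.*

**Proof.** For (i), project onto the plane spanned by the tilt and the test direction, and use (F1) with $k=2$.

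For (ii), let $\lambda_0$ be the least eigenvalue of $YY^\top$, and set $H=\sqrt{1-\tau^2}\,\sigma^{-2}(YY^\top-\lambda_0I)^{1/2}$. On $\mathcal G$ we have $\|H\|^2\le C\sqrt{\ell d}$. The posterior weight of $s$ is $\mathbb E_\nu e^{\langle Y^\top s,\nu\rangle/\sigma^2}$, which depends only on $\|Y^\top s\|$. Since $\|s\|^2=\ell$, rotation invariance rewrites this weight as

$$\mathbb E_\omega\exp\big(h_0\omega_0+\langle s,H\omega'\rangle\big),\qquad h_0=\sigma^{-2}\sqrt{(1-\tau^2)\lambda_0\ell}.$$

Here $\omega=(\omega_0,\omega')$ consists of $\ell+1$ coordinates of a uniform unit vector in $\mathbb R^q$.

This defines a joint law of $(s,\omega)$. Tilt it by $e^{\langle h,s\rangle}$. Given $\omega$, the signs are independent with mean vector $\tanh(h+H\omega')$. Because $(\log\cosh)''\le1$, the marginal of $\omega$ satisfies (F1) with $K=q-\ell-3-\|H\|^2\ge d/2$. By the law of total variance, $\operatorname{Var}\langle w,s\rangle\le1+2\|H\|^2/d$ for every unit vector $w$. ∎

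**Lemma 4.** *A short message $N=N(u,Y)$ from a small block satisfies $I(\nu;N)\le C(1+d\tau^2)\,b/d$.*

**Proof.** Let $O$ be an independent Haar element of $SO(q)$, and let $N'=N(u,YO^\top)$. The pair $(O\nu,N')$ has the law of $(\nu,N)$, and $O\nu$ is independent of $(u,Y)$. Hence $I(\nu;N)\le I(O\nu;N'|u,Y)$. The event $\mathcal G^c$ contributes at most $Cb\,e^{-\ell/2}\le Cb/d$ to the right side.

Fix $(u,Y)$ in $\mathcal G$, and let $S=\mathbb E[ss^\top|u,Y]$. The law of $s$ given $(u,Y)$ is the tilt by $\tau u/\sigma^2$ of its law given $Y$, which is symmetric. Lemma 3(ii) gives $\|S\|\le2+4\tau^2\|u\|^2/\sigma^4$.

Let $\pi_O$ be the law of $O\nu$ given $(u,Y,O)$. It is a mixture over $s$ of the uniform law tilted by $OY^\top s/\sigma^2$, with weights that do not depend on $O$. By convexity of divergence and Lemma 3(i),

$$\mathrm{KL}(\pi_O\|\pi_{O'})\le\frac{\|Y\|^2\|S\|}{2(q-4)\sigma^4}\|O-O'\|_F^2\le C\|S\|\,\|O-O'\|_F^2.$$

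Couple the law of $O$ given $N'$ with Haar measure by (F3), and use convexity again. For this $(u,Y)$ we obtain

$$I(O\nu;N')\le\frac{C\|S\|}{d}\,I(O;N')\le\frac{C\|S\|\,b}{d}.$$

Averaging and using $\mathbb E\|u\|^2\le Cd$ completes the proof. ∎

The next lemma shows that the nonlinear part of a pseudo-label does not survive compression. Put $\hat v=v/\|v\|$ and $\varrho=\langle\nu,\hat v\rangle$.

**Lemma 5.** *Let $\sqrt d\le\ell\ll d$ and $b\ll\ell d$. Let $W=(v,\varrho,W')$, where $W'$ is independent of $(v,s,Y)$ given $\nu$ and $I(\nu;W')\ll d$. Let $w\sim\mathcal N(0,I_\ell)$ be independent of all these variables, and let $N=N(w,Y)$ be short. Then*

$$\mathbb E\big(\mathbb E[\langle w,s\rangle\,|\,w,N,W]\big)^2\le\ell\,\mathbb E\frac{\varrho^2}{\varrho^2+\sigma^2}+o(\ell).$$

**Proof.** Write $\Pi$ for conditional expectation given $(w,N,W)$, and write $\approx$ for equality up to $o(\sqrt\ell)$ in $L^2$. Let $\xi=\Xi\hat v$, $a=Y\hat v=\varrho s+\sigma\xi$, and $f_i=\tanh(\varrho a_i/\sigma^2)$.

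*Step 1: replacing signs by pseudo-labels.* Given $(v,\varrho)$, the vector $\nu-\varrho\hat v$ is uniform on a centered sphere in $\hat v^\perp$. The part of the row $Y_i$ orthogonal to $\hat v$ is then independent of $(s_i,a_i)$, so $\mathbb E[s_i|Y_i,v,\varrho]=f_i$. Also, $s_iY_i$ is a Gaussian observation of $\nu$. Lemmas 2 and 3(i) give

$$I(s_i;Y_{-i},W'\,|\,Y_i,v,\varrho)\le I(s_i,Y_i;Y_{-i},W'\,|\,v,\varrho)\le\frac Cd\,I(\nu;Y_{-i},W')=o(1),$$

where we used $I(\nu;Y_{-i})\le\ell/(2\sigma^2)$. By Pinsker's inequality, $\mathbb E\|\mathbb E[s|Y,W]-f\|^2=o(\ell)$. Therefore

$$\Pi\langle w,s\rangle\approx\Pi\langle w,f\rangle.\tag{5}$$

*Step 2: isolating the nonlinear part.* For $G\sim\mathcal N(0,1)$, let $\beta=\mathbb E_G\tanh(\varrho(\varrho+\sigma G)/\sigma^2)$. Since $f_i$ is a posterior mean, $\beta=\mathbb E[s_if_i|\varrho]=\mathbb E[f_i^2|\varrho]$. As $|\varrho|\le1$, we have $1-\beta\ge c$. Write

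$$f_i=\beta s_i+(1-\beta)\frac\varrho\sigma\,\xi_i+\psi_i(\xi_i).$$

The function $\psi_i$ depends on $(s_i,\varrho)$. It satisfies $\mathbb E\psi_i(G)=\mathbb E\psi_i'(G)=0$ and $|\psi_i'|,|\psi_i''|\le C$. We claim that

$$\Pi\langle w,\psi(\xi)\rangle\approx0.\tag{6}$$

Given (6), equation (5) yields $\Pi\langle w,s-\varrho\xi/\sigma\rangle\approx0$. The lemma then follows from $\mathbb E[a_i^2|\varrho]=\varrho^2+\sigma^2$ and the identity

$$s=\frac{\varrho}{\varrho^2+\sigma^2}\,a+\frac{\sigma^2}{\varrho^2+\sigma^2}\Big(s-\frac\varrho\sigma\xi\Big).$$

*Step 3: decoupling the noise.* To prove (6), set

$$\zeta=Y^\top s/\sqrt\ell,\qquad\Xi'=(I-ss^\top/\ell)\,\Xi+s\,g'^\top/\sqrt\ell,$$

with a fresh $g'\sim\mathcal N(0,I_q)$. Then $\Xi'$ is standard Gaussian and independent of $(w,s,\zeta,W)$. The matrix $Y$ is a function of $(s,\zeta,\Xi')$, and $\mathbb E\|\xi-\Xi'\hat v\|^2=2$.

Let $\tilde w_i=w_i\mathbf 1\{|w_i|\le K\}$, where $K\to\infty$ so slowly that $K^2(\ell/d+b/(\ell d))\to0$. Then

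$$\langle w,\psi(\xi)\rangle\approx\Phi(\Xi',\hat v):=\langle\tilde w,\psi(\Xi'\hat v)\rangle.$$

Condition on $\mathcal C=(w,s,\zeta,\varrho,\langle\zeta,\hat v\rangle)$. Now $N$ is a function of $\Xi'$, which is still independent of $W$. By rotation invariance, $\hat v$ is uniform on a sphere in a hyperplane normal to $\zeta$. Let $\bar v$ be its center. We have $\mathbb E\|\bar v\|^2\le C\ell/d$, because $\langle\zeta,\hat v\rangle=\sqrt\ell\varrho+\sigma G$ and $\|\zeta\|^2$ dominates an independent $\sigma^2\chi^2_{q-2}$ variable.

Let $\bar{\mathbb E}$ average over $\hat v$ given $\mathcal C$, and let $\Phi_N(\cdot)=\mathbb E[\Phi(\Xi',\cdot)|\mathcal C,N]$. By Jensen's inequality it suffices to show that $\mathbb E\Phi_N(\hat v)^2=o(\ell)$. By (F1),

$$\mathbb E\Phi_N(\hat v)^2\le\mathbb E(\bar{\mathbb E}\Phi_N)^2+\frac Cd\,\mathbb E\|\nabla\Phi_N(\hat v)\|^2.\tag{7}$$

*Step 4: bounding the two terms.* If $\varphi(G)$ is centered and $G,G'$ are jointly normal with unit variances and correlation $r$, then $|\mathbb E\varphi(G)\varphi(G')|\le|r|\,\mathbb E\varphi(G)^2$. Two conditionally independent copies of $\hat v$ have mean absolute inner product at most $\|\bar v\|^2+C/\sqrt d$. Hence

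$$\mathbb E\|\bar{\mathbb E}\psi(\Xi'\hat v)\|^2+\mathbb E\|\bar{\mathbb E}\psi'(\Xi'\hat v)\|^2\le C\ell^2/d.\tag{8}$$

The $\tilde w_i$ are independent and centered, so Jensen's inequality and (8) bound the first term of (7) by $C\ell^2/d$.

For the second term, put $\varphi_i=\tilde w_i\psi_i'$, so that $\nabla\Phi(\Xi',\hat v)=\Xi'^\top\varphi(\Xi'\hat v)$. Given $(\mathcal C,N)$, use (F3) to couple $\Xi'$ with a standard Gaussian $\Xi''$, independently of $\hat v$. The difference $\Delta=\Xi'-\Xi''$ satisfies $\mathbb E\|\Delta\|_F^2\le Cb$.

The conditional mean of $\Xi''^\top\varphi(\Xi''\hat v)$ is $\hat v\sum_i\tilde w_i\,\mathbb E[G\psi_i'(G)]$, whose second moment is $O(\ell)$. It remains to bound the difference of the two gradients,

$$\Xi'^\top\big(\varphi(\Xi'\hat v)-\varphi(\Xi''\hat v)\big)+\Delta^\top\varphi(\Xi''\hat v).$$

We may assume $\|\Xi'\|,\|\Xi''\|\le3\sqrt d$, since the complement contributes $o(1)$ by (F4) and Cauchy–Schwarz. Under $\bar{\mathbb E}$, the first summand has mean square at most $CK^2(d\|\Delta\bar v\|^2+\|\Delta\|_F^2)$. By (F1), the covariance of $\varphi(\Xi''\hat v)$ under $\bar{\mathbb E}$ has norm at most $CK^2$. So the second summand has mean square at most $CK^2(d\|\bar{\mathbb E}\psi'(\Xi''\hat v)\|^2+\|\Delta\|_F^2)$.

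Both $\Xi'$ and $\Xi''$ are standard Gaussian given $\mathcal C$. Thus $\mathbb E\|\Delta\bar v\|^2\le4\ell\,\mathbb E\|\bar v\|^2\le C\ell^2/d$, and (8) also holds for $\Xi''$. Altogether, (7) is at most $CK^2(\ell^2+b)/d+o(1)=o(\ell)$. ∎

**Random reflections.** Use $J$ small blocks with sizes $\ell_j\in[L,2L]$. Enlarge each message $M_j$ to

$$N_j(u,Y)=\big(M_j(u,Y),\,M_j(-u,Y)\big).$$

The new message is still short, and the enlargement can only increase $\mathrm{TV}(P_+,P_-)$. Negating $u$ now swaps its two halves. By Lemma 4,

$$\mathcal I:=\sum_jI\big(\nu;N_j(u_j,Y_j)\big)\le C(1+d\tau^2)\frac{nb}{Ld}.\tag{9}$$

Define a reference law $P_0$ as follows. Block $j$ sends $N_j(\delta_ju_j,Y_j)$, where the $\delta_j$ are independent uniform signs, and $v_0$ is drawn independently from $\mathcal N(0,\sigma^2/m)$. Let $W_j$ consist of $v$ and the messages $N_i(u_i,Y_i)$ for $i\ne j$. Put

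$$I_j=I\big(\delta_j;\,W_j,\,N_j(\delta_ju_j,Y_j)\big).$$

**Lemma 6.** *We have $\mathrm{KL}(P_\pm\|P_0)\le m\tau^2/(2\sigma^2)+\sum_jI_j$, and*

$$I_j\le\frac{\tau^2\ell_j}{2\sigma^2}\left(\kappa_{\ell_j}\frac{m+2\sigma^2\mathcal I}{\sigma^4(q-4)}+2e^{-L/2}\right).\tag{10}$$

**Proof.** The coordinate $v_0$ is independent of the rest and contributes $m\tau^2/(2\sigma^2)$. The sign vectors $\delta$ act on the remaining observation $\mathcal O$ by bijections that preserve $P_0$. All conditional laws given $\delta$ therefore have the same divergence from $P_0$, and this common value is $I(\delta;\mathcal O)$. Independence of the signs gives

$$I(\delta;\mathcal O)\le\sum_jI(\delta_j;\mathcal O|\delta_{-j})=\sum_jI_j.$$

Now drop the index $j$. The law of $u$ given $Y$ is symmetric, so

$$I_j\le I(\delta;W,Y,\delta u)\le\mathrm{KL}\big(P_{W,Y,u}\,\|\,P_{W,Y}P_{u|Y}\big)=I(u;W|Y).$$

On $\mathcal G^c$, (F2) bounds the conditional information by $\tau^2\ell/(2\sigma^2)$. By Lemmas 2 and 3(ii), the event $\mathcal G$ contributes at most $\kappa_\ell\tau^2\sigma^{-2}I(s;W|Y)$. Given $s$, the matrix $Y$ is a Gaussian observation of $\nu$ with $t=\ell/\sigma^2$. Lemmas 2 and 3(i) give

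$$I(s;W|Y)\le I(Y;W|s)\le\frac{\ell\,I(\nu;W)}{\sigma^2(q-4)}.$$

The components of $W$ are independent given $\nu$, so $I(\nu;W)\le m/(2\sigma^2)+\mathcal I$. ∎

### A.3 Proof of Theorem 2

Let $M$ collect the messages. Negating $(\epsilon,\nu)$ preserves the law of the unlabeled tokens, so $M$ is independent of $\epsilon$. By Lemmas 2 and 3(i),

$$I(\epsilon;v_0,v,M)\le I(\epsilon;v_0)+I(\epsilon,M;v)\le\frac{m\tau^2}{2\sigma^2}+\frac{m}{\sigma^2(q-4)}\,I(M;\nu|\epsilon).$$

With a single block, $I(M;\nu|\epsilon)\le Cb$. With small blocks and $L=\lfloor c_0d/2\rfloor$, Lemma 4 gives $I(M;\nu|\epsilon)\le C(1+d\tau^2)nb/d^2$. By Pinsker's inequality, $\mathrm{TV}(P_+,P_-)^2\le2I(\epsilon;v_0,v,M)$. Substituting in (4) and using $\mathbb E(d\tau^2)^2\le C$ proves the first bound.

For the second, keep the same $L$. Pinsker's inequality, Lemma 6 and (9) give

$$\mathrm{TV}(P_+,P_-)^2\le2\max_\pm\mathrm{KL}(P_\pm\|P_0)\le C\tau^2\,\frac nd\Big(m+(1+d\tau^2)\frac{nb}{d^2}\Big).$$

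Substituting in (4) completes the proof. ∎

### A.4 Proof of the Lower Bound in Theorem 1

Passing to subsequences, assume that $m/d$ converges and that $m_{\rm eff}/(\sigma^2d)\to\Gamma\in[0,\infty]$. If $\Gamma=\infty$, the claimed bound is the Bayes error. So let $\Gamma<\infty$, which implies $n=O(d^2/m)$. Note also that $m\to\infty$.

Choose $L$ with $\sqrt d\le L\ll d$ and $L/d\gg b/m^2$. Consider any sequence of $(x,\tau)$ along which $d\tau^2$ has a finite limit, and put $\lambda^2=\Gamma\lim d\tau^2$. Before the enlargement to $N_j$, append to each message the vector $Y^\top u$, with entries clipped at $d^3$ and rounded to multiples of $d^{-4}$. The messages remain short because $D\ge2d$. By (9), $\mathcal I\ll m$.

*Step 1: the divergence is at most $\lambda^2/2+o(1)$.* If $m\ll d$, then $\gamma\sim m/(\sigma^4d)$, and Lemma 6 gives

$$\mathrm{KL}(P_\pm\|P_0)\le\frac{\tau^2(m+\gamma n)}{2\sigma^2}+o(1)=\frac{\lambda^2}2+o(1).\tag{11}$$

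Suppose instead that $m\asymp d$, so that $n\asymp d$ and $b\ll Ld$. Fix a block of size $\ell$ and drop its index. Let $\tilde P$ be the law under which $u\sim\mathcal N(0,\sigma^2I)$ is independent of $(s,Y,W,\varrho)$. This law is invariant under negating $u$. Hence $I_j\le\tilde{\mathbb E}[R\log R]$, where $R$ is the likelihood ratio of $(u,N,W,\varrho)$:

$$R=\tilde{\mathbb E}\big[e^{\tau\langle u,s\rangle/\sigma^2-\vartheta/2}\,\big|\,u,N,W,\varrho\big],\qquad\vartheta=\tau^2\ell/\sigma^2\to0.$$

Under $\tilde P$, the variable $\tau\langle u,s\rangle/\sigma^2$ is $\mathcal N(0,\vartheta)$. So the exponential is within $C\vartheta$ of $1+\tau\langle u,s\rangle/\sigma^2$ in $L^2$, and within $C\sqrt\vartheta$ of $1$ in $L^3$. For $r\ge0$ we have $r\log r\le(r-1)+\frac12(r-1)^2+\frac12|r-1|^3$. It follows that

$$I_j\le\frac{\tau^2}{2\sigma^4}\,\tilde{\mathbb E}\big(\tilde{\mathbb E}[\langle u,s\rangle|u,N,W,\varrho]\big)^2+C\vartheta^{3/2}.$$

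Apply Lemma 5 with $w=u/\sigma$ and with the other messages as $W'$. Since $\varrho^2=m/(m+\sigma^2d)+o_P(1)$, we have $\mathbb E[\varrho^2/(\varrho^2+\sigma^2)]=\gamma+o(1)$. Thus $I_j\le\tau^2\ell_j(\gamma+o(1))/(2\sigma^2)$ uniformly in $j$, and (11) holds again.

*Step 2: one statistic attains this divergence.* Let

$$T=\frac{m\,v_0+\gamma\sum_j\delta_j\,u_j^\top Y_jv}{\sigma\sqrt{m_{\rm eff}}},$$

where all $\delta_j=\pm1$ under $P_\pm$. Up to $o_P(1)$, this is a function of the observation. Given $v$ and all $(s_j,Y_j,\delta_j)$, it is Gaussian. Its variance is $(m+\gamma^2\sum_j\|Y_jv\|^2)/m_{\rm eff}$, and its mean is obtained by replacing $u_j$ with $\tau s_j$ and $v_0$ with $\mathbb Ev_0$.

In probability, $\langle\nu,v\rangle\to1$ and $\|v\|^2\sim1+\sigma^2d/m\ll n$. Therefore

$$\sum_j\|Y_jv\|^2\sim n/\gamma,\qquad\sum_js_j^\top Y_jv\sim n.$$

Under $P_0$, the sum $\sum_j\delta_js_j^\top Y_jv$ has second moment $O(nL+nd/m)=o(n^2)$. So $T$ converges in law to $\mathcal N(\pm\lambda,1)$ under $P_\pm$, and to $\mathcal N(0,1)$ under $P_0$.

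*Step 3: the statistic is asymptotically sufficient.* Let $T_K$ be the observable version of $T$ clipped to $[-K,K]$. Define probability laws $P_\pm^K=e^{\pm\lambda T_K}P_0/Z_\pm$. Then

$$\mathrm{KL}(P_\pm\|P_\pm^K)=\mathrm{KL}(P_\pm\|P_0)\mp\lambda\,\mathbb E_\pm T_K+\log Z_\pm.$$

Let $d\to\infty$ and then $K\to\infty$. By Steps 1 and 2, the limit superior is at most $\lambda^2/2-\lambda^2+\lambda^2/2=0$. In the same limit,

$$\mathrm{TV}(P_+^K,P_-^K)\to\mathrm{TV}\big(\mathcal N(\lambda,1),\mathcal N(-\lambda,1)\big)=1-2Q(\lambda).$$

By Pinsker's inequality, $\limsup\mathrm{TV}(P_+,P_-)\le1-2Q(\lambda)$.

*Step 4: averaging over the query.* The sequence and the messages were arbitrary. Hence $\mathrm{TV}(P_+,P_-)\le1-2Q(\tau\sqrt{\Gamma d})+o(1)$ uniformly on bounded ranges of $d\tau^2$. In (4) we have $\tau\sqrt d=|A|/\sigma+o_P(1)$ with $A\sim\mathcal N(1,\sigma^2)$. Every bounded odd function $\varphi$ satisfies $\mathbb E[\tanh(A/\sigma^2)\varphi(A)]=\mathbb E\varphi(A)$. Taking $\varphi(A)=1-2Q(\sqrt\Gamma A/\sigma)$ gives

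$$\liminf\mathcal E^\star\ge\mathbb E\,Q\big(\sqrt\Gamma A/\sigma\big)=Q\Big(\tfrac1\sigma\sqrt{\tfrac\Gamma{1+\Gamma}}\Big).\qquad∎$$

## B Analysis of the Constructions

Our one-layer constructions use zero scores. Their values are coordinates of $y_ix_i$, of $x_ix_i^\top-\sigma^2I$, or of $(x_ix_i^\top-\sigma^2I)x$, possibly multiplied by an indicator that depends on $z_i$. Since $B\ge n^5$ and $d=O(n)$, clipping at $B$ is inactive with probability tending to one. After rescaling, the noise in (1) moves each collected vector or matrix by $O_P(n^{-3})$. This is negligible in all estimates below.

We also use that, for vectors $w,w'$ independent of the unlabeled tokens given $\mu$, a variance computation gives

$$w^\top(\hat C-\mu\mu^\top)w'=O_P\big(\|w\|\|w'\|/\sqrt n\big).\tag{12}$$

### B.1 Proof of the Upper Bound in Theorem 1

The layer collects $\hat\mu_s$ and $\hat Cx$, which determine $x^\top\hat\mu$. In probability, $\mu^\top\hat\mu_s\to1$ and $\|\hat\mu_s-\mu\|^2\sim\sigma^2d/m\ll n$.

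Let $V$ be the span of $\mu$ and $\hat\mu_s$. By (12), the projection of $\hat C\hat\mu_s$ onto $V$ is $\mu+o_P(1)$. Condition on the projections of the tokens onto $V$. The projection of $\hat C\hat\mu_s$ onto $V^\perp$ is then a centered isotropic Gaussian, with coordinate variance

$$\frac{\sigma^2}{n^2}\sum_{i>m}(x_i^\top\hat\mu_s)^2\sim\frac{\sigma^2}{\gamma n}.$$

Hence $\mu^\top\hat\mu\to1$ and

$$\|\hat\mu\|^2\sim1+\frac{m^2}{m_{\rm eff}^2}\frac{\sigma^2d}m+\frac{(\gamma n)^2}{m_{\rm eff}^2}\frac{\sigma^2d}{\gamma n}=1+\frac{\sigma^2d}{m_{\rm eff}}.$$

The error equals $\mathbb E\,Q(\mu^\top\hat\mu/(\sigma\|\hat\mu\|))$, which gives (3). ∎

### B.2 Proof of Theorem 3

The first bound of Theorem 2 gives $\mathcal E^\star\to1/2$ in the first two rows, and the second bound gives it in the third.

For the upper bounds, put $r=d/m$ and $k=\max\{1,d^2/n\}$. Let $\Pi_p$ project onto the first $p$ coordinates, so that $\|\Pi_p\mu\|^2\sim p/d$ in probability when $p\to\infty$. It suffices to output $\operatorname{sgn}(\mu^\top x)$ with probability tending to one.

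**Construction I: $mn\gg d^2$ and $D\gg kr$.** Take $p=\min\{d,\lfloor D/2\rfloor\}$, so that $p\gg kr$. Collect $\Pi_p\hat\mu_s$ and $\Pi_p\hat Cx$. By (12), their inner product is

$$(\mu^\top x)\Big(\|\Pi_p\mu\|^2+O_P\big(\sqrt{p/(dm)}\big)\Big)+O_P\big(\sqrt{dp/(mn)}\big)=\frac pd\big(\mu^\top x+o_P(1)\big).$$

The readout returns its sign.

**Construction II: $D\gg k\max\{k,r\}$.** Since $k,r\ll d$, we can choose $p'\le p\le d$ with $p'\gg k$, $p\gg r$ and $pp'+2p\le D$. Split the unlabeled tokens by the sign of their first coordinate, and set

$$\hat C_\pm=\frac2n\sum_{i>m}\mathbf 1\{\pm x_{i1}>0\}\,(x_ix_i^\top-\sigma^2I).$$

Given $\mu$, the vector $x_i$ is symmetric, so this sign is a fair coin independent of $x_ix_i^\top$. Given the coins, $\hat C_+$ and $\hat C_-$ are independent debiased covariances of about $n/2$ samples each, up to factors $1+o_P(1)$.

Collect $\Pi_p\hat C_+\Pi_{p'}$, $\Pi_p\hat C_-x$ and $\Pi_p\hat\mu_s$. The rank-one signal in the first matrix has norm $(1+o_P(1))\sqrt{pp'}/d$. By (F4) its noise has norm $O_P(\sqrt{p/n})$, which is of smaller order because $p'\gg k$. Its top left singular vector $w$ therefore satisfies $|w^\top\mu|\sim\sqrt{p/d}$. By independence and (12),

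$$w^\top\hat\mu_s=w^\top\mu+O_P(m^{-1/2}),$$

$$w^\top\hat C_-x=(1+o_P(1))(w^\top\mu)(\mu^\top x)+O_P(\sqrt{d/n}).$$

Both error terms are $o_P(\sqrt{p/d})$. The readout returns the sign of the product.

Construction I covers the first row, and the second row when $n\gg d^2/m$. Construction II covers the second row when $n\gg md$, where $k\le r$, and the third row, where $k\ge r$. ∎

### B.3 Proof of Proposition 1

The output is a positive multiple of $x^\top E^3\hat\mu_s$, where $E=X^\top X/(m+n)-\sigma^2I$. Put $\eta=\sqrt{d/n}$, which tends to zero, and let

$$E_0=E-\frac m{m+n}\hat\mu_s\hat\mu_s^\top.$$

A Gaussian sample mean is independent of the sample scatter, so $E_0$ is independent of $\hat\mu_s$ given $\mu$. By (F4) and $\|\hat\mu_s\|^2=O_P(d/m)$, both $E$ and $E_0$ are within $O_P(\eta)$ of $\mu\mu^\top$.

Let $w,w_0$ be their top unit eigenvectors, signed to align with $\mu$. Independence gives $w_0^\top\hat\mu_s\to1$. The spectral gaps tend to one, so

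$$\|w-w_0\|=O_P\big(\|(E-E_0)w_0\|\big)=O_P\big(m\|\hat\mu_s\|/n\big).$$

It follows that $w^\top\hat\mu_s=w_0^\top\hat\mu_s+O_P(\eta^2)\to1$. All other eigenvalues of $E$ are $O_P(\eta)$. Therefore

$$E^3\hat\mu_s=(1+o_P(1))\,w+O_P\big(\eta^3\sqrt{d/m}\big)=\mu+o_P(1),$$

because $\eta^6d/m=d^4/(mn^3)\to0$. ∎
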